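# Connectivity Preserving Multiterminal Cuts in Planar and Bounded-Genus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containing a Distributed Denial of Service (DDoS) attack may require isolating several groups of nodes from one another without breaking any group apart. We study the resulting *Connectivity Preserving Multiterminal Cut (CPMTC)* problem. Given an undirected graph with nonnegative edge weights and disjoint terminal sets, it asks for a minimum edge cut that separates the sets and leaves each of them connected. We give a deterministic polynomial time algorithm for any fixed number of terminals in planar graphs, and more generally in graphs embedded in any fixed surface. The weights may be written in binary. The number of terminals may also be unbounded, provided that they form a fixed number of sets and lie on a fixed number of faces. Consequently, on a fixed surface, every requirement on which of a fixed number of terminals stay connected can be met at minimum cost in polynomial time. This includes weighted network diversion, as was conjectured for genus one. The exponent of the running time depends on the fixed parameters and is very large.

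## I. Introduction

Link flooding attacks and the defenses against them are naturally described by cuts. A defender who quarantines several sites needs more than a cut, however, because the machines of each site must still reach one another. Duan, Jafarian, Al-Shaer and Xu [1] modeled such requirements by the *Connectivity Preserving Minimum Cut (CPMC)* problem. They asked which constrained cut problems are polynomial in planar graphs, and how CPMC relates to the minimum multiterminal cut problem.

We study the common generalization of these two problems. In CPMTC we are given terminal sets $S_1,\dots,S_p$. After the cut, two terminals must be connected exactly when they belong to the same set. For example, take a star with leaves $a,a',b,c$, whose edges weigh $1,1,3,3$, and the sets $\{a,a'\},\{b\},\{c\}$. Separating the sets costs 5, but this disconnects $a$ from $a'$. The connectivity preserving cut costs 6.

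Earlier planar algorithms treat either two sets or no connectivity requirement. Duan and Xu [2] separate two connected nodes from a third, and Bezáková and Langley [3] separate one connected set from a single node. An algorithm for two pairs is stated in [1]. Bentert, Drange, Fomin, Golovach and Korhonen [4] report that they could not verify the planar network diversion result derived from it. They give a randomized algorithm for two sets in unweighted planar graphs, which is fixed-parameter tractable in the number of faces covering the terminals. Bentert, Drange, Fomin and Simonnes [5] solve weighted planar network diversion deterministically and conjecture that it stays polynomial in genus one.

When the sets are single nodes, CPMTC is the multiterminal cut problem. For a fixed number of terminals it is polynomial in planar graphs [6] and on fixed surfaces [7]. Those algorithms may let the curves of the dual cut touch, since touching only separates more. In CPMTC it can disconnect a set, and feasibility alone contains the disjoint paths problem. We know of no earlier polynomial algorithm for planar CPMTC with three sets, even of sizes $2,1,1$.

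Our results hold for undirected graphs embedded in a fixed surface, with nonnegative rational weights. All the algorithms are deterministic.

1. CPMTC is polynomial for any fixed number of terminals (Theorem V.1). It is also polynomial for a fixed number of sets whose terminals lie on a fixed number of faces (Corollary V.2).
2. A minimum cut under an arbitrary constraint on the partition of a fixed number of terminals can be found in polynomial time (Corollary V.3). Network diversion is polynomial (Corollary V.4), which proves the conjecture of [5].

Restrictions of this kind are necessary. The problem is NP-hard for three terminals in general graphs [6], and for two unrestricted sets in planar graphs [8]. In planar graphs the exponent must grow with the number of terminals unless FPT = W[1] [9].

The closest work in method is the recent algorithm of Zhao and Xiao [10] for disjoint paths of minimum total length. The overall plan used here appears there: keep a cheapest partial solution for each region defined by distances, and use grid minors to limit the short connections between optimal paths. Their theorem prescribes only the ends of the paths, whereas the curves of a cut must also pass on the correct side of every terminal. We do not use their theorem. We prove a rerouting theorem that preserves the partition of the terminals, and build the regions on it. Recording sides by parity labels is a standard idea, used in [4].

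Section II translates CPMTC to the dual graph, and Section III proves the rerouting theorem. Section IV derives the local structure of the optimum. Section V gives the algorithm, and Section VI lists open problems.

## II. CPMTC in Embedded Graphs

Graphs may have loops and parallel edges. A path may be a single vertex, and disjoint means vertex-disjoint.

**Definition II.1 (CPMTC).** Let $G$ be a connected undirected graph with nonnegative rational edge weights, and let $S_1,\dots,S_p$ be disjoint nonempty sets of terminals. An edge set $C$ is *valid* if two terminals lie in the same component of $G-C$ exactly when they lie in the same $S_i$. The task is to find a valid set of minimum weight, or report that none exists.

We assume $p\ge2$ and write $k$ for the number of terminals. The graph is given with a cellular embedding in a closed surface $\Sigma$ of Euler genus $g$. For planar graphs, $g=0$. Let $\Sigma^\circ$ be $\Sigma$ with the terminals removed.

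A *drawn graph* is a graph embedded in $\Sigma^\circ$, not necessarily cellularly. Its *faces* are the components of its complement in $\Sigma$. It is *feasible* if two terminals share a face exactly when they lie in the same $S_i$. Isolated vertices do not affect feasibility, so we identify a feasible subgraph with its edge set.

The dual $G^*$ is a drawn graph, and $C$ is valid exactly when its dual edges form a feasible subgraph. Scale the weights to integers $c_1,\dots,c_m$ and give the $i$th dual edge the *length*
$$\ell(e_i)=2^mc_i+2^{i-1}.$$
Lengths are positive integers, and distinct edge sets have distinct lengths. It suffices to find the shortest feasible subgraph of $G^*$.

Let $\Gamma=H_1(\Sigma^\circ;\mathbb Z_2)$, a group of order $2^{g+k-1}$. In a drawn graph, label the edges of a spanning forest by 0, and every other edge by the class of its fundamental cycle. The *label* of an edge set is the sum of its labels. An *even* subgraph, one with all degrees even, then has its homology class as its label. For $G^*$ the labels can be computed by linear algebra, since $\Gamma$ is the cycle space modulo the boundaries of the faces without terminals.

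**Lemma II.2.** Let $D$ be a feasible subgraph of a drawn graph. Let $P_1,\dots,P_a$ be disjoint paths in $D$ whose inner vertices have degree two in $D$. Let $P'_1,\dots,P'_a$ be disjoint paths with the same respective ends and labels. Suppose every inner vertex of a $P'_i$ is outside $D$ or is an inner vertex of some $P_j$. Then replacing the $P_i$ by the $P'_i$ gives a feasible subgraph.

*Proof.* We claim that $D$ separates terminals $u$ and $v$ exactly when some even subgraph of $D$ is homologous to the sum of small circles around a set of terminals containing $u$ but not $v$. If $D$ separates them, take the edges that have the face of $u$ on exactly one side. Conversely, such an even subgraph has odd intersection number with every arc from $u$ to $v$.

Feasibility therefore depends only on the set of labels of even subgraphs. An even subgraph of $D$ contains all or none of the edges of each $P_i$. Adding $P_i+P'_i$ modulo 2 for each $P_i$ it contains gives an even subgraph of the new graph with the same label. The same argument applies in the other direction. ∎

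Put $\beta=p+g-1$ and $c=6\beta$.

**Lemma II.3.** An inclusion-minimal feasible subgraph $D$ has maximum degree at most $2\beta$. Its vertices can be partitioned into at most $c$ paths of $D$, called *threads*, whose inner vertices have degree two in $D$. At most $c$ edges of $D$ are outside the threads.

*Proof.* By minimality, $D$ has no vertex of degree one. Every face contains a terminal, since any other face could be merged with a neighboring face. So $D$ has $p$ faces. The even subgraphs that are null-homologous in $\Sigma$ are the boundaries of unions of faces. Hence the cycle space of $D$ has dimension at most $p-1+g=\beta$.

It follows that $\sum_v(\deg v-2)\le2\beta-2$, which gives the degree bound. Mark the vertices of degree at least three, and one vertex in each component that is a cycle. There are at most $2\beta$ marked vertices, and suppressing the others leaves at most $3\beta$ edges. Take as threads the marked vertices and the components left by deleting them. This gives at most $5\beta$ threads and at most $6\beta$ other edges. ∎

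A vertex set is *avoidable* in a drawn graph $H$ if some feasible subgraph of $H$ contains none of its vertices.

Contracting a non-loop edge $e$ gives a drawn graph $H/e$. A feasible subgraph that misses an end of $e$ stays feasible in $H/e$. A feasible subgraph of $H/e$ is feasible in $H$, after adding $e$ if it uses the merged vertex. Thus avoidable sets of $H/e$ lift to avoidable sets of $H$.

## III. Rerouting Results for CPMTC

From now on, constants depend only on $g$, $k$ and $p$. A *model* of a graph assigns disjoint connected *branch sets* to its vertices, so that adjacent vertices receive adjacent sets. We use four known theorems.

**Fact 1 (irrelevant vertices [11], [12]).** There is $w_0=w_0(k)$ with the following property. Let a graph of treewidth greater than $w_0$ have disjoint prescribed vertex sets of total size at most $k$. If it has *connectors*, meaning disjoint connected subgraphs that each contain one of the sets, then it has connectors whose union misses a vertex.

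**Fact 2 (flat grids [13], [14]).** For every $a$ there is $w=w(a,g)$ such that every drawn graph of treewidth greater than $w$ contains, after contracting a forest, an $a\times a$ grid drawn in a disc in the usual way.

**Fact 3 (the grid theorem for tangles [15]).** For every $b$ there is $\theta\ge b$ with the following property. Suppose a component $\kappa(X)$ of $H-X$ is chosen for every vertex set $X$ with $|X|<\theta$, and any three chosen components share a vertex. Then $H$ has a model of the $b\times b$ grid such that, whenever $|X|<b$, each row of the model that misses $X$ lies in $\kappa(X)$.

**Fact 4 (confluent flows [16]).** Suppose nonnegative vertex demands can be sent to a set of sinks so that at most $\rho$ units visit any vertex. Then some of the demands, totaling at least a third of the whole, can be sent along disjoint trees, each of which contains one sink and carries at most $\rho$ units.

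We also use two standard lower bounds on treewidth [17]. The $a\times a$ grid has treewidth $a$ for $a\ge2$. If each of $t$ disjoint connected sets meets each set of a second family of $t$ disjoint connected sets, then the treewidth is at least $t-1$.

**Lemma III.1.** There is a constant $w$ such that the following hold for every drawn graph $H$ with a feasible subgraph.

(a) If $H$ has treewidth greater than $w$, then some vertex is avoidable.

(b) Every model in $H$ of a graph of treewidth greater than $w$ has an avoidable branch set.

*Proof.* We first strengthen Fact 1. If a graph with connectors contains a model of a graph of treewidth greater than $w_0$, then some connectors miss a whole branch set. Use induction on the number of vertices, and take connectors that miss a vertex $v$. If $\{v\}$ is a branch set, we are done. If $v$ is outside the model, delete it. Otherwise contract $v$ into a neighbor in its branch set. The connectors and the model survive, so we apply induction and undo the operation.

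For (a), take $w$ from Fact 2 with $a=2w_0+3$. Let $J$ be the connected graph whose vertices are the faces of $H$, with one edge across each edge of $H$. A feasible subgraph of $H$ gives connectors in $J$ for the sets of faces containing $S_1,\dots,S_p$.

Group the cells of the flat grid into $2\times2$ squares. The faces of $H$ inside one square form a connected set in $J$, and these sets form a model of the $(w_0+1)\times(w_0+1)$ grid. So some connectors miss the set $Y$ of one square. Extend them to a partition of $V(J)$ into $p$ connected parts, with all of $Y$ in one part. The edges of $H$ between different parts form a feasible subgraph. It misses any vertex of $H$ that was contracted to the center of the square, because all faces at that vertex belong to $Y$.

For (b), repeat the induction of the first paragraph, using feasible subgraphs in place of connectors and (a) in place of Fact 1. ∎

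The set found in (b) may carry almost none of the length of a solution. The next lemma uses it to free a set that carries a lot.

**Lemma III.2.** There is a constant $\varepsilon\in(0,1/4]$ with the following property. Let $Z$ be a connected avoidable set in a drawn graph $H$. Let $\mathcal C$ be a family of disjoint connected sets in $H-Z$, each with a neighbor in $Z$. Let $\mu$ be nonnegative weights on the vertices of these sets, with total $M>0$. If $\mu(C)\le\varepsilon M$ for every $C\in\mathcal C$, then $H$ has an avoidable set of weight at least $\varepsilon M$.

*Proof.* Put $t=w+2$, $a=4t(c+t)|\Gamma|$ and $\varepsilon=1/(4ta^t)$.

Contract $Z$ to a vertex $z$. As long as some feasible subgraph misses both $z$ and another vertex $v$, reduce the graph as follows, adding weights when vertices merge.

- If $v$ is in no member of $\mathcal C$, delete it.
- If $v$ is in a member with at least two vertices, contract it into a neighbor in that member.
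- If $\{v\}$ is a member, contract it into $z$ and remove it from $\mathcal C$.

The vertex $z$ stays avoidable, and avoidable sets lift to the original graph. So we are done if $\mu(z)\ge M/2$ at the end. Otherwise the remaining family $\mathcal C_0$ has weight at least $M/2$.

Call the reduced graph $H$ again. Every feasible subgraph of $H-z$ spans $H-z$, so $H-z$ has treewidth at most $w$ by Lemma III.1(a). Fix a minimal feasible subgraph $D_0$ of $H-z$ and its threads, and put $Z_0=\{z\}$.

We construct disjoint subpaths $Z_1,Z_2,\dots$ of these threads, feasible subgraphs $D_1,D_2,\dots$, and families $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$. For $i\ge1$ they satisfy:

1. $Z_i$ meets every member of $\mathcal C_i$, and $\mu(\mathcal C_i)\ge M/(2a^i)$.
2. $D_i$ misses $Z_i$.
3. Each edge in which $D_i$ and $D_0$ differ has an end in $Z_0\cup\dots\cup Z_i$. Its other end is in this union or next to it along a thread.

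Suppose the construction has reached some $i<t$. If the members of $\mathcal C_i$ contained in $Z_1\cup\dots\cup Z_i$ carry at least half of its weight, then some $Z_j$ has weight at least $M/(4ta^i)\ge\varepsilon M$. That set is avoidable, and we are done.

Otherwise, for each other member $C$, choose an edge $x_Cy_C$ with $y_C\in C\setminus(Z_1\cup\dots\cup Z_i)$. For $i=0$ take $x_C=z$. For $i\ge1$ take $x_C\in C\cap(Z_1\cup\dots\cup Z_i)$, which is possible because $C$ is connected. Deleting $Z_1,\dots,Z_i$ from the threads leaves at most $c+t$ paths. Classify $C$ by three items:

- the index $j$ with $x_C\in Z_j$;
- the remaining path $R$ that contains $y_C$;
- the label of the walk that runs along $Z_j$ from its first vertex to $x_C$, crosses to $y_C$, and runs along $R$ to its first vertex.

There are at most $a/4$ classes, so one of them has weight at least $M/a^{i+1}$. Let $C'$ and $C''$ be its members whose vertices $y_C$ come first and last on $R$. Let $\mathcal C_{i+1}$ be the rest of the class, and let $Z_{i+1}$ be the interior of $R[y_{C'},y_{C''}]$. Property 1 holds because $2\varepsilon\le1/(2a^{i+1})$.

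Consider the path from $y_{C'}$ to $x_{C'}$, along $Z_j$ to $x_{C''}$, and on to $y_{C''}$. It has the same label as $R[y_{C'},y_{C''}]$, and $D_j$ misses its inner vertices. By property 3, $R[y_{C'},y_{C''}]$ is a path of $D_j$ whose inner vertices have degree two in $D_j$. Replace it in $D_j$ by the new path. By Lemma II.2 the result $D_{i+1}$ is feasible, and it has properties 2 and 3.

If the construction reached $i=t$, then $\mathcal C_t$ would have at least $1/(2a^t\varepsilon)\ge t$ members, each meeting all of $Z_1,\dots,Z_t$. The treewidth of $H-z$ would be at least $t-1>w$. So the construction stops earlier with the required set. ∎

**Theorem III.3.** There is a constant $\theta$ with the following property. Let $H$ be a drawn graph with a feasible subgraph. Let $L_1,\dots,L_s$, with $s\ge9\theta$, be disjoint connected sets carrying nonnegative vertex weights $\mu$ with $\mu(L_i)=1$. Suppose that for every $X$ with $|X|<\theta$, one component of $H-X$ contains more than $s-3\theta$ of these sets. Then $H$ has an avoidable set of weight at least 1.

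*Proof.* Put $h=\lceil12/\varepsilon\rceil$ and $b=h(w+1)$, and take $\theta$ from Fact 3. Let $\kappa(X)$ be the component in the hypothesis. It contains more than two thirds of the sets, so Fact 3 applies.

Divide the grid model into $h\times h$ subgrids. They are the branch sets of a $(w+1)\times(w+1)$ grid, so one of them, $Z$, is avoidable by Lemma III.1(b). Since $Z$ meets $h$ rows, it meets $\kappa(X)$ whenever $|X|<h$.

There are $h$ disjoint paths from $Z$ to distinct sets $L_i$. Otherwise, apply Menger's theorem with one new sink attached to each $L_i$. It gives a set $X$ of fewer than $h$ vertices that separates $Z$ from all but fewer than $h$ of the sets. This is impossible, since $\kappa(X)$ meets $Z$ and contains more than $6\theta$ sets.

In each of the $h$ sets reached, let every vertex $v$ send $\mu(v)$ units along a spanning tree of the set to the end of its path, and then along the path. The flow stops when it first meets $Z$. Each vertex lies in at most one set and on at most one path, so at most two units visit it.

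Apply Fact 4 with the vertices of $Z$ as sinks, and let $\mu'\le\mu$ be the demands that it sends. They total at least $h/3$. If $\mu'(Z)\ge1$, we are done. Otherwise delete the sinks from the trees. This leaves disjoint connected sets with neighbors in $Z$, of total $\mu'$-weight $M\ge h/3-1\ge h/6$. Each has weight at most $2\le\varepsilon M$. Lemma III.2 gives an avoidable set of weight at least 2. ∎

## IV. Local Structure of the Minimum Cut

Assume that $G^*$ has a feasible subgraph, and let $D$ be the shortest one. Fix its threads and orient them. A *segment* is a subpath of a thread. For $v\in V(D)$, let $\omega(v)$ be the length of the thread edge leaving $v$, or 0 if there is none. Put $\omega=0$ outside $D$. For every subgraph $F$ of $G^*$,
$$\omega(Z)\le\ell(F)\quad\text{whenever $Z$ is avoidable in }D\cup F.\tag{1}$$
Indeed, a subgraph of $D\cup F$ that misses $Z$ has length at most $\ell(D)+\ell(F)-\omega(Z)$.

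We fix the constants
$$q=9\theta+c,\qquad \nu=\theta\,2^{4q},\qquad \eta=\frac1{2\nu q},\qquad \Delta=4\nu q,$$
$$K_1=q(4/\eta+9),\qquad K_2=2\nu\,2^{q(\Delta+2)},\qquad K=K_1K_2+q.$$

For $r>0$, scan each thread and partition its vertices into segments, closing a segment as soon as its $\omega$-weight reaches $r$. These segments are the *$r$-blocks*. Each has length less than $r$. All but at most $c$ of them are *full*, meaning that their $\omega$-weight is at least $r$. A segment of length $L$ meets at most $L/r+2$ of the $r$-blocks.

**Definition IV.1.** An *$r$-fan* of a segment $I$ is a family of disjoint paths of $G^*$ that start in $I$ and end in distinct $r$-blocks. A fan of $j$ paths is *short* if its total length is at most $j\eta r$. The segment is *$r$-small* if none of its short $r$-fans has more than $q$ paths.

Single vertices are $r$-small, and so are subpaths of $r$-small segments. In a short fan, the $j'$ shortest paths again form a short fan.

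**Lemma IV.2.** Let $W$ be a union of at most $q$ of the $r$-blocks, and let $Y\subseteq W$ be a segment. Suppose that every family of disjoint paths from $Y$ to $V(D)\setminus W$, each of length at most $\eta r/4$, has at most $4q$ members. Then $Y$ can be partitioned into at most $K_2$ segments that are $(r/\Delta)$-small.

*Proof.* Put $r'=r/\Delta$. Partition $Y$ greedily into longest $r'$-small segments, and suppose there are more than $K_2$. The union of two consecutive parts is not $r'$-small. We thus obtain $K_2/2$ disjoint segments $Y_i$, each with a short $r'$-fan of exactly $q$ paths.

Call an $r'$-block *near* if it meets $W$, and *far* otherwise. There are at most $q(\Delta+2)$ near blocks. So we can select $\nu$ fans that end in the same set of near blocks. Their union $F$ satisfies
$$\ell(F)\le\nu q\eta r'=r'/2=\eta r/4.$$
By the hypothesis and Menger's theorem, some set $X_0$ of at most $4q$ vertices meets every path of $F$ from $Y$ to $V(D)\setminus W$.

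If a selected fan path ends in a near block, call that block its *gate*. If it ends in a far block, its gate is its first vertex in $X_0$. The paths of one fan have distinct gates. Since $\nu=\theta2^{4q}$, some $\theta$ fans have the same set of gates. Let these be the fans of $Y_1,\dots,Y_\theta$.

Let $H=D\cup F$ and $|X|<\theta$. Some $Y_i$ with $i\le\theta$ misses $X$. For each gate, consider the path of the first fan with that gate, the block in which it ends, and the path of the $i$th fan with that gate. A vertex of $X$ meets these objects for at most three gates. For every other gate, the block lies in the component of $H-X$ that contains $Y_i$.

The first fan ends in at least $q-c=9\theta$ full blocks. On each such block $L$, put $\mu(v)=\omega(v)/\omega(L)\le\omega(v)/r'$. Theorem III.3 gives a set $Z$, avoidable in $H$, with $\omega(Z)\ge r'>\ell(F)$. This contradicts (1). ∎

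We next define a family of vertex sets that can be computed without knowing $D$.

Let $A,B\subseteq V(G^*)$ with $|A|\le K_1$ and $1\le|B|\le q$. Suppose there are $|B|$ disjoint paths that start in $A$ and end in $B$. Let $Q$ be the shortest such family. It is unique, and minimum cost flow finds it. Form a digraph with two vertices $v^-,v^+$ for each vertex $v$, and these arcs:

- $u^+\to v^-$ and $v^+\to u^-$, of length $\ell(uv)$, for each edge $uv$;
- $v^-\to v^+$, of length 0, for each $v$ outside $Q$;
- $v^+\to v^-$, of length 0, for each $v$ on $Q$;
- $v^-\to u^+$, of length 0, whenever a path of $Q$ steps from $u$ to $v$.

This is the residual graph of $Q$ for unit vertex capacities. Let $d$ be the distance in it from $\{a^-:a\in A\}$. A *region* is any set of the form
$$U=A\cup\{v:d(v^+)\le y\},\qquad y\ge0.$$
There are polynomially many regions, and they can be listed in polynomial time.

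**Theorem IV.3.** Every $r$-small segment $I$ lies in a region $U$ such that $U\cap V(D)$ can be partitioned into at most $K$ segments that are $(r/\Delta)$-small.

*Proof.* Put $\lambda=\eta r$. Let $j$ be the largest size of a short $r$-fan of $I$, so $1\le j\le q$. Let $Q$ be a shortest $r$-fan with $j$ paths. Let $B$ be the set of its last vertices, and let $W$ be the union of their blocks.

No path of $Q$ meets a block outside $W$, and each meets $I$ only in its first vertex, since otherwise the path could be shortened. Moreover $I\subseteq W$, since a vertex of $I\setminus W$ could be added to $Q$ as a further path.

Split $I$ between blocks and delete the first vertices of $Q$. This leaves at most $2j$ pieces, of total length less than $jr$. Let $A$ consist of the first vertices of $Q$, together with enough vertices of each piece that every vertex of the piece is within $\lambda/4$ of one along the piece. We can ensure $|A|\le3j+4j/\eta\le K_1$.

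Any $j$ disjoint paths from $A$ to $B$ form an $r$-fan of $I$. So $Q$ is the family used to define the regions of $(A,B)$. Put $\pi=\min(d,\lambda)$ and $f(v)=\pi(v^+)$. We need three properties.

*(i) $f(v)\le\lambda/4$ for every $v\in I$ other than the first vertices of $Q$.* This holds because the pieces avoid $Q$.

*(ii) $f(v)=\lambda$ for every $v\in V(D)\setminus W$.* Otherwise, augment $Q$ along a residual path to $v^+$ of length less than $\lambda$. This gives $j+1$ disjoint paths from $A$ to $B\cup\{v\}$, of total length less than $(j+1)\lambda$. They form a short fan, contrary to the choice of $j$.

*(iii) There are numbers $x(v)\ge0$ with $\sum_vx(v)\le j\lambda$ such that, for every edge $uv$ in either direction,*
$$f(v)\le f(u)+\ell(uv)+x(v).$$
Put $x(v)=\pi(v^+)-\pi(v^-)$ on $Q$, and $x(v)=0$ elsewhere. The displayed inequality follows from the arcs $u^+\to v^-$ and, outside $Q$, $v^-\to v^+$. Along a path $v_1v_2\cdots$ of $Q$, the backward arcs give
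$$\pi(v_1^-)\le\pi(v_1^+)\le\pi(v_2^-)\le\pi(v_2^+)\le\cdots.$$
So $x\ge0$, and each path of $Q$ contributes at most $\lambda$ to the sum.

By (iii), the sum of $|f(u)-f(v)|$ over the edges inside the blocks of $W$ is at most $jr+2j\lambda$. By averaging, there is $y\in[\lambda/4,\lambda/2]$ such that at most $4j/\eta+8j$ of these edges have exactly one end with $f\le y$. Let $U=A\cup\{v:f(v)\le y\}$. This is a region because $y<\lambda$, and it contains $I$ by (i).

By (ii), the vertices of $D$ with $f\le y$ lie in $W$. They can therefore be partitioned into at most $K_1$ segments. Let $Y$ be one of these. By (ii) and (iii), a path from $Y$ to $V(D)\setminus W$ of length at most $\lambda/4$ has $x$-sum at least $\lambda/4$. So at most $4j\le4q$ such paths are disjoint, and Lemma IV.2 splits $Y$ into at most $K_2$ segments that are $(r/\Delta)$-small.

By (i), the remaining vertices of $U\cap V(D)$ are first vertices of $Q$. They add at most $q$ one-vertex segments. ∎

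## V. Exact Algorithm for CPMTC

Let $n$ be the total number of vertices and edges of $G^*$. The algorithm keeps a *pool* of paths of $G^*$. An *assembly* is a family of disjoint paths obtained from at most $K$ disjoint pool paths by adding at most $K$ edges between them. Its *pattern* lists the two ends and the label of each of its paths.

> **Algorithm 1: Connectivity Preserving Multiterminal Cut**
>
> 1. Compute $G^*$, its lengths and labels, and all regions. Let the pool consist of all paths with at most $q$ vertices.
> 2. Repeat the following round $n^2$ times.
>    - List all assemblies of the current pool.
>    - For each region $U$ and each pattern, select the shortest listed assembly inside $U$ with that pattern, if there is one.
>    - Add all subpaths of the selected assemblies to the pool.
> 3. Test every union of at most $c$ pool paths and at most $c$ edges for feasibility. Return the cut dual to the shortest feasible one. If none is feasible, report that no valid cut exists.

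**Theorem V.1.** For fixed $g$ and $k$, Algorithm 1 solves CPMTC with $k$ terminals and nonnegative rational weights, on undirected graphs embedded in a surface of Euler genus $g$, in deterministic polynomial time.

*Proof.* The numbers of regions and of patterns are polynomial in $n$ and do not depend on the pool. A round adds at most $n^2$ paths for each region and pattern. So the pool has polynomial size throughout, and each step takes time polynomial in $n$ and in the bit length of the weights.

Step 3 returns only valid cuts. Suppose a valid cut exists, and let $D$ be as in Section IV. We claim that if some segment of $D$ is missing from the pool, then the next round adds a missing segment.

For $r>\ell(D)$, each thread is a single block, so every segment is $r$-small. Choose the least integer $i\ge0$ for which some missing segment $I$ is $\Delta^i$-small. All 1-blocks are single vertices, so a 1-small segment has at most $q$ vertices and enters the pool in step 1. Hence $i\ge1$.

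Take $U$ from Theorem IV.3 with $r=\Delta^i$. Let $P$ be the family of maximal segments inside $U$. Its vertices are partitioned into at most $K$ segments that are $\Delta^{i-1}$-small. These are in the pool by the choice of $i$, so $P$ is an assembly.

Let $P'$ be any assembly inside $U$ with the same pattern. Since $P$ covers $U\cap V(D)$, each inner vertex of $P'$ is outside $D$ or is an inner vertex of $P$. By Lemma II.2, replacing $P$ by $P'$ keeps $D$ feasible. Thus $\ell(P')\ge\ell(P)$, and equality forces the same edge set. So the round selects $P$ and adds its subpath $I$, which proves the claim.

There are at most $n^2$ segments, so after step 2 all threads are in the pool. By Lemma II.3, step 3 examines $D$. ∎

**Corollary V.2.** For fixed $g$, $p$ and $\varphi$, CPMTC with $p$ sets is solvable in deterministic polynomial time on graphs embedded with Euler genus $g$, provided that every terminal lies on one of $\varphi$ given faces.

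*Proof.* By Lemma II.3, an inclusion-minimal optimal cut contains at most $2\beta$ edges of each face. Try all choices of these edges on the $\varphi$ faces. Deleting them splits the boundary walks into at most $4\beta\varphi$ connected pieces.

Discard the choice if a piece contains terminals of two different sets. Otherwise give the edges of the pieces a prohibitive weight, keep one terminal from each piece that has any, and apply Theorem V.1. Every solution that avoids the prohibitive edges is valid for the original instance. For the correct choice, the original optimum is such a solution. ∎

**Corollary V.3.** Fix $g$ and $k$. Suppose we are given a graph embedded with Euler genus $g$, nonnegative rational weights, $k$ terminals, and any list of permitted partitions of the terminals. A minimum edge cut whose components induce a permitted partition can be found in deterministic polynomial time, if one exists.

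*Proof.* Apply Theorem V.1 to each permitted partition with at least two parts. The partition with one part is attained by the empty cut. ∎

This covers any Boolean combination of the conditions "$u$ stays connected to $v$" on a fixed number of terminals. It includes the two-pair problem of [1].

In *network diversion* we are given nodes $s,t$ and an edge $e=uv$. We seek a minimum weight edge set whose deletion leaves an $s$–$t$ path and forces every such path through $e$.

**Corollary V.4.** Undirected network diversion with nonnegative rational weights is solvable in deterministic polynomial time on graphs embedded in any fixed surface.

*Proof.* An edge set $C\not\ni e$ is a solution exactly when $C\cup\{e\}$ is valid for $\{s,u\},\{t,v\}$ or for $\{s,v\},\{t,u\}$. Give $e$ weight zero, and apply Theorem V.1 to each of these choices in which the two sets are disjoint. ∎

## VI. Future Work

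- The exponent in Theorem V.1 comes from the graph minor theorems and is far too large for practical use. It would be valuable to approach the exponents known for multiterminal cut [7].
- For two sets in unweighted planar graphs, the randomized algorithm of [4] is fixed-parameter tractable. Our method does not give a deterministic or weighted algorithm of that kind.
- Corollary V.2 fixes the number of sets. We do not know the complexity for an unbounded number of sets on a single face.
- Our proofs need a dual graph. They do not settle the question of [1] about three-node edge cuts in general undirected graphs, for which an $O(\log n)$ approximation is known [18].
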